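# Towards a Short Proof of the Connection between Backdoor Triggers and Adversarial Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Niu, Sun, Miao, Jin and Hua give a lower bound on the share of an adversarial perturbation that points along the trigger of a backdoored logistic regression model. This paper derives their inequality, with a larger right-hand side, from the convexity of one function. The proof takes a few lines, treats the exact untargeted attack for any number of classes, and uses nothing about how the model was trained. Our conditions on the margin and the budget are explicit. We show that training on poisoned data produces them and that neither can be omitted. The original conditions are stated in an appendix that was not available to us, so we have not verified that they imply ours.

## 1 Introduction

A classifier can be attacked while it is trained or after it is deployed. A backdoor attack [3] corrupts the training set so that a fixed trigger $P$ forces a chosen label. An adversarial attack [4] leaves the model alone and looks for a small perturbation $r$ of one input.

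Niu et al. [1], extending Mu et al. [2], observed that adversarial examples of an infected model resemble its triggered images. Their Theorem 1 explains this for $K$-class logistic regression with $\ell$ poisoned examples and clean margin $\tau$. Under conditions on $\tau$ and on the attack budget $\epsilon$, it states that the projection $r_\perp$ of $r$ on the direction of $P$ satisfies

$$
\frac{|r_\perp|}{|r|}\ \ge\ B:=\frac{(\sqrt2-1)\ell|P|^2}{\sqrt{(\sqrt2-1)^2\ell^2|P|^4+\big(\ell|P|^2+\sqrt2K/(e^\tau+K)\big)^2}}. \tag{1}
$$

In this paper, we prove (1) without computing the infected model. The optimal perturbation is parallel to the gradient at its own endpoint. That gradient is long, because the trigger crosses the whole margin in a short distance. Its component orthogonal to the trigger is bounded by the remaining weights. So a fixed share of it lies along the trigger.

Our contributions are (1) a short proof of the inequality, through an estimate that is an equality for two classes; (2) a verification of its assumptions for trained models; and (3) examples showing that each assumption is needed. Only the first is required for the inequality, and its proof is Appendix A.

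**Scope.** For its two conditions, [1] refers to Eqs. (10) and (11) of an appendix that is absent from the arXiv source. The analysis in the supplement of [2] begins with the structure of the infected model, and we had access only to its opening lines. The conditions below are therefore our own. We obtain the full conclusion (1), and Section 4.1 shows that our estimate loses nothing when $K=2$. For $K\ge3$ we cannot certify that every case allowed by the original conditions is covered. We also cannot compare the two proofs line by line.

## 2 Related Work

### 2.1 Backdoor Attack

Manoj and Blum [5] showed that linear classifiers can be backdoored through directions outside the subspace of the clean data. Flynn et al. [6] study the effect of trigger strength in a high-dimensional model. Our treatment of training uses the known link between weak regularization and large margins [7], in the form of a norm comparison also used by Wei et al. [8].

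### 2.2 Adversarial Attack

We use the loss-maximization form of the attack [9]. The shortest adversarial perturbation of a linear classifier has a closed form [10]. Tanay and Griffin [11] attribute adversarial examples to boundaries that tilt along directions in which the data hardly vary. The optimality condition for maximizing a convex function is classical [12, §32], and we reprove the case we need.

### 2.3 Connections between the Two Attacks

The inequality (1) is due to [1], [2], and we know of no other proof of it. The idea closest to ours is that of Shan et al. [13], who argue that a trapdoor creates a dominant gradient which targeted attacks follow. Guo et al. [14, Lemma 2] consider a linear least-squares model with many poisoned examples, where the adversarial perturbation concentrates on the trigger's coordinates.

## 3 The Connection between the Trigger and the Perturbation

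We first fix the model, then record three elementary observations, and then state the results.

### 3.1 Preliminaries

#### 3.1.1 Backdoor Attack

The clean examples $(x_i,y_i)$ have labels in $[K]$, $K\ge2$, and lie in a proper subspace $\mathcal S_m\subset\mathbb R^d$. The attacker samples $\ell\ge 1$ examples of a class $C_k$ and adds a trigger $P\ne0$ to them. The target label is $t$. The infected model $W=(w_1,\dots,w_K)$ has the logistic loss

$$
L(x,y)=\log\sum_{j=1}^K\exp\langle w_j-w_y,x\rangle .
$$

An example $(x,y)$ has *margin* $\tau$ if $\langle w_y-w_j,x\rangle\ge\tau$ for all $j\ne y$. Norms are Euclidean for vectors and Frobenius for matrices.

As in [1], $z_\perp$ denotes the projection of a vector $z$ on the line spanned by $P$. We put $z_\parallel=z-z_\perp$ and

$$
U=\max_{i,j}|(w_i-w_j)_\parallel|,\qquad \tau'=\tau-\log(K-1).
$$

Thus $U$ measures the weights with their trigger component removed.

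#### 3.1.2 Untargeted Adversarial Attack

Fix a clean example $(x,y)$ with margin $\tau>0$. The perturbation $r$ is any solution of

$$
\max_{|r|\le\epsilon}L(x+r,y). \tag{2}
$$

This is Eq. (4) of [1] in the Euclidean norm, with the ball closed so that the maximum is attained.

A vector $z$ *fools* the model if $\langle w_j-w_y,x+z\rangle\ge0$ for some $j\ne y$. Let $\delta>0$ be the length of a shortest such vector. Then $\epsilon\ge\delta$ says that an adversarial example exists within the budget. If $y\ne t$ and the backdoor works on $x$, then $P$ fools the model, and so $\delta\le|P|$.

### 3.2 Elementary Observations

Put $v_j=w_j-w_y$, and consider the log-odds of an error,

$$
h(z)=\log\sum_{j\ne y}\exp\langle v_j,x+z\rangle .
$$

**(O1)** The function $h$ is smooth and convex, being a log-sum-exp of affine functions. Since $L(x+z,y)=\log(1+e^{h(z)})$, the solutions of (2) are the maximizers of $h$ on the ball.

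**(O2)** The margin gives $h(0)\le\log\big((K-1)e^{-\tau}\big)=-\tau'$. If $z$ fools the model, then one term of the sum is at least $1$, so $h(z)\ge0$.

**(O3)** The gradient $\nabla h(z)$ is a convex combination of the $v_j$. Hence $|(\nabla h(z))_\parallel|\le U$.

### 3.3 Theoretical Analysis

**Theorem 1.** *Let $(x,y)$ have margin $\tau>\log(K-1)$, and let $\epsilon\ge\delta$. Then every solution $r$ of (2) is nonzero and satisfies*

$$
\frac{|r_\parallel|}{|r|}\le\frac{U\delta}{\tau'}. \tag{3}
$$

*Suppose also that one of the following holds:*

*(a) the budget is restricted by $U\epsilon\le\frac{12}{13}\tau'$;*

*(b) the trigger fools the model at $x$, and $U|P|\le\frac{12}{13}\tau'$.*

*Then, for every $\ell$,*

$$
\frac{|r_\perp|}{|r|}\ge\frac5{13}>B .
$$

No perturbation orthogonal to $P$ and shorter than $\tau/U$ can change the prediction. For large $\tau$, condition (a) asks that the budget be slightly below this radius. Under (b) the budget needs no upper bound, and every $\epsilon\ge|P|$ is allowed. Moreover, $B$ never reaches $0.383$, whereas (3) gives $|r_\perp|/|r|\to1$ as $U\delta/\tau'\to0$. The proof is in Appendix A.

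Theorem 1 applies to any linear model. The next result shows that poisoned training meets its assumptions. Give the sampled examples the label $t\neq k$, and let $W_\lambda$ minimize $\Lambda(W)+\lambda|W|^2$, where $\lambda>0$ and $\Lambda$ is the total loss on the poisoned training set.

**Theorem 2.** *Let the clean examples be unit vectors that some linear model classifies with positive margin. Suppose that the convex hull of the sampled images meets the convex hull of the clean images of $C_k$ kept in the training set. Then there is a constant $C$, independent of $P$, with the following property.*

*Let $P\ne0$ be orthogonal to $\mathcal S_m$, and let $\tau$ be the smallest training margin of $W_\lambda$. Then $\tau\to\infty$ as $\lambda\to0$. For all sufficiently small $\lambda$, we have $U\le C\tau'$, and $\delta\le C|P|$ at every clean training example. Consequently, at each such example,*

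$$
\frac{|r_\parallel|}{|r|}\le C^2|P|\qquad\text{for all }\epsilon\ge C|P|,
$$

*and (1) holds for these budgets whenever $C^2|P|\le\frac{12}{13}$.*

So a faint trigger attracts the attack on clean training images of every class. The hull condition is automatic if the poisoned copies are appended to the data, even for $\ell=1$. If they replace a uniformly random $\ell$-subset of the $n_k>\ell$ images of $C_k$, it fails with probability at most $2\sum_{i=0}^m\binom{n_k-1}{i}\big/\binom{n_k}{\ell}$. Here the numerator is Cover's bound [15] on the number of subsets of $n_k$ points in $\mathbb R^m$ that an affine hyperplane can cut off. The proof of Theorem 2 is in Appendix B.

## 4 Ablation of the Assumptions

### 4.1 The Estimate Is Exact for Two Classes

Let $K=2$, and let $\tau$ be the exact margin of $x$. Then $h$ is affine, with some gradient $v$. For every $\epsilon>0$ we have

$$
r=\epsilon v/|v|,\qquad \delta=\tau/|v|,\qquad U=|v_\parallel|,\qquad \tau'=\tau .
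$$

So (3) is an equality at every budget, and (1) holds if and only if $U\delta/\tau\le\sqrt{1-B^2}$. In particular, (3) gives (1) in every two-class instance where (1) is true.

### 4.2 The Margin Must Be Compared with the Weights

**Proposition 3.** *For every $\ell\ge1$ and every value of $|P|>0$, there is a two-class data set as in Theorem 2 on which (1) fails for all small $\lambda$ and all $\epsilon>0$.*

Since $\tau\to\infty$ in this example, no lower bound on $\tau$ in terms of $\ell$, $|P|$, $K$ and the sample size can imply (1). A valid condition must also involve the weights, the regularization or the geometry of the data. In Theorem 1 this is the role of $U$.

### 4.3 The Budget Cannot Be Arbitrarily Small

**Proposition 4.** *For $K=3$, any $\ell$ and all large $\tau$, there is a model with clean margin $\tau$ that sends every triggered example to the target label, and an example satisfying (b), at which (1) fails for all small $\epsilon$.*

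Condition (a) also holds for small $\epsilon$. Hence the assumption $\epsilon\ge\delta$ cannot be deleted in either case. Both propositions are proved in Appendix C.

## 5 Conclusion

For a linear model, the alignment of the adversarial perturbation with the trigger follows from comparing two slopes. The full gradient at the optimum has length at least $\tau'/\delta$, and its part orthogonal to the trigger has length at most $U$. Under the conditions of Theorem 1, this gives the inequality of Niu et al. with the larger constant $5/13$.

## Appendix A: Proof of Theorem 1

Let $g=\nabla h(r)$, and let $z$ fool the model with $|z|=\delta$. The point $z$ lies on the segment from $0$ to the feasible point $\epsilon z/\delta$, where $h$ is at most $h(r)$. Convexity also gives $h(r)-h(0)\le\langle g,r\rangle\le\epsilon|g|$. Therefore, by (O1) and (O2),

$$
\tau'\ \le\ h(z)-h(0)\ \le\ \frac\delta\epsilon\big(h(r)-h(0)\big)\ \le\ \delta|g| .
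$$

In particular $g\neq0$. By optimality and convexity,

$$
0\ \ge\ h(\epsilon g/|g|)-h(r)\ \ge\ \epsilon|g|-\langle g,r\rangle .
$$

As $|r|\le\epsilon$, this is the equality case of Cauchy–Schwarz, so

$$
r=\epsilon g/|g| . \tag{4}
$$

Now (O3) gives $|r_\parallel|/|r|=|g_\parallel|/|g|\le U\delta/\tau'$, which is (3).

In case (a) use $\delta\le\epsilon$, and in case (b) use $\delta\le|P|$. Either way $|r_\parallel|/|r|\le12/13$, so $|r_\perp|/|r|\ge5/13$. Finally, $B=s/\sqrt{1+s^2}$ with

$$
s=\frac{(\sqrt2-1)\ell|P|^2}{\ell|P|^2+\sqrt2K/(e^\tau+K)}<\sqrt2-1<\frac5{12},
$$

so $B<5/13$. ∎

**Remark (other attacks).** A shortest fooling vector is parallel to some $v_j$ with $\delta|v_j|\ge\tau$, so it satisfies (3) with $\tau$ in place of $\tau'$. If a fixed point $r$ of projected gradient ascent fools the model, then $\tau'\le h(r)-h(0)\le\epsilon|g|$, and being a fixed point gives (4). So it satisfies (3) with $\epsilon$ in place of $\delta$, and case (a) applies to it as well.

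## Appendix B: Proof of Theorem 2

**The constant.** Each weight vector of $W_\lambda$ lies in $\mathcal S_m\oplus\mathbb RP$, since any further component only increases the penalty. Describe such a model by its restriction $A$ to $\mathcal S_m$ and by $b=(\langle w_j,P\rangle)_j$. Its logits are $Ax$ at a clean image $x$ and $Ax+b$ at $x+P$, and

$$
|W|^2=|A|^2+|b|^2/|P|^2 .
$$

The pairs $(A,b)$ with margin $1$ on the whole poisoned training set form a polyhedron $Q$ that does not depend on $P$. It is nonempty: separate the clean examples by $A$, then make $b_t$ large. The projection of $Q$ to the $b$-coordinates is a polyhedron, hence closed. So we can choose $(A^\circ,b^\circ)\in Q$ with $|b^\circ|$ minimal. Put $C=\frac32|A^\circ|>0$.

**The bound on $U$.** Let $W^\circ$ be any model in $Q$, and let $N$ be the size of the training set. For $c\geq0$ we have $\Lambda(cW^\circ)\le NKe^{-c}$. Hence

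$$
\log(1+e^{-\tau})\le\Lambda(W_\lambda)\le NKe^{-c}+\lambda c^2|W^\circ|^2 .
$$

Letting $\lambda\to0$ and then $c\to\infty$ shows that $\tau\to\infty$.

Now take $c=|W_\lambda|/|W^\circ|$, so that $W_\lambda$ and $cW^\circ$ have the same penalty. Once $\tau>0$, optimality gives $\frac12e^{-\tau}\le\Lambda(W_\lambda)\le NKe^{-c}$. Thus $c\le\tau+\log(2NK)$, and

$$
\limsup_{\lambda\to0}|W_\lambda|/\tau\le|W^\circ| . \tag{5}
$$

Apply (5) to $W^\circ=(A^\circ,b^\circ)$, and write $W_\lambda=(A_\lambda,b_\lambda)$. Since $W_\lambda/\tau\in Q$, we have $|b_\lambda|/\tau\ge|b^\circ|$. Squaring (5) and subtracting the $b$-terms leaves $\limsup|A_\lambda|/\tau\le|A^\circ|$. Since $U\le\sqrt2|A_\lambda|$, $\sqrt2<\frac32$ and $\tau'/\tau\to1$, it follows that $U\le C\tau'$ for small $\lambda$.

**The bound on $\delta$.** Let $x_0$ lie in both convex hulls. Averaging the margin inequalities gives

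$$
\langle w_k-w_t,x_0\rangle\ge\tau,\qquad\langle w_t-w_k,x_0+P\rangle\ge\tau ,
$$

so $\langle w_t-w_k,P\rangle\ge2\tau$.

Let $(x,y)$ be a clean training example. As $w_t-w_k=v_t-v_k$, some $j\in\{k,t\}$ has $|\langle v_j,P\rangle|\ge\tau$, and necessarily $j\ne y$. Also $|\langle v_j,x\rangle|\le U$, because $x$ is a unit vector orthogonal to $P$. The vector

$$
z=-\frac{\langle v_j,x\rangle}{\langle v_j,P\rangle}\,P
$$

fools the model, so $\delta\le U|P|/\tau\le C|P|$. The remaining claims follow from (3) and $B<5/13$. ∎

## Appendix C: Proofs of Propositions 3 and 4

For fixed $\ell$ and $P$, we have $B\to\sin(\pi/8)>0.38$ as $\tau\to\infty$. Below, $e_i$ denotes the $i$-th coordinate vector.

**Proof of Proposition 3.** Put $\gamma=\min\{1,|P|\}/6$, $x_\pm=(\pm\gamma,\sqrt{1-\gamma^2},0)$ and $P=|P|e_3$. Let class $k$ consist of more than $\ell$ copies of $x_+$, and class $t$ of copies of $x_-$. For the trained model, put $v=(w_t-w_k)/\tau$. The training margins give

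$$
-\langle v,x_+\rangle\ge1,\qquad\langle v,x_-\rangle\ge1,\qquad\langle v,x_++P\rangle\ge1 .
$$

Adding the first inequality to each of the others yields $-\langle v,e_1\rangle\ge1/\gamma$ and $\langle v,e_3\rangle\ge2/|P|$.

The vector $v^\circ=(-1/\gamma,0,2/|P|)$ satisfies all three inequalities. Apply (5) to the model with $w^\circ_t=-w^\circ_k=v^\circ/2$, and use $|v|\le\sqrt2|W_\lambda|/\tau$. This gives $\limsup|v|\le|v^\circ|$, so the two coordinate bounds force $v\to v^\circ$.

For every budget, $r$ is parallel to $v$. Hence $|r_\perp|/|r|$ does not depend on $\epsilon$, and as $\lambda\to0$ it tends to

$$
\frac{2\gamma}{\sqrt{4\gamma^2+|P|^2}}<\frac13<0.38 .
$$

So (1) fails for small $\lambda$. ∎

**Proof of Proposition 4.** In $\mathbb R^4$, let class $j\in\{1,2,3\}$ consist of copies of $e_j$. Take $P=e_4/4$, $t=3$ and

$$
w_1=\tau e_1,\qquad w_2=\tau e_2,\qquad w_3=\tau(-1,-1,1,12).
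$$

Every clean example has margin $\tau$, and every triggered example receives label $3$. Since $U=\sqrt6\,\tau$, condition (b) holds at $x=e_1$ for $\tau\ge3$. At this example, $\nabla h(0)$ is a positive multiple of

$$
(-1,1,0,0)+e^{-\tau}(-2,-1,1,12).
$$

The derivation of (4) needs only $g\ne0$, which holds for small $\epsilon$ by continuity. So $r/|r|$ tends to the direction of this vector as $\epsilon\to0$. The limit of $|r_\perp|/|r|$ is then at most $12e^{-\tau}$, which is less than $B$ for large $\tau$. ∎
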